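\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\star}
\newcommand{\ns}[1]{\|#1\|_\star}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp First-Order Error Bounds for Controllability Allocation Scores
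without Injectivity or Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case first-order error of computed controllability allocation scores (CASs) for linear infinite-dimensional systems with finitely many inputs and target outputs.
Inoue and Sato bounded the error of exact discrete minimizers, assuming target controllability and injectivity of the Gramian map on the simplex.
For every target-controllable system, with no injectivity or uniqueness assumption, we bound the $\ell^1$ distance from a computed allocation to the set of CASs once the Gramian errors and the optimization residual are below an explicit threshold.
The bound is linear in these errors, and for each system its leading term is attained by some consistent family of finite-dimensional approximations.
If the reachable target subspace is nonzero but proper, we identify all limits of discrete CASs that consistent families can produce. For the average-energy criterion they fill the simplex.
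Given a sufficiently small upper bound $\delta$ on the Gramian errors, a truncation and projection method recovers the entire set of CASs on the reachable subspace with error $O(\delta)$, provided only that this subspace is nonzero.
Three examples are worked out in closed form.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A heating or ventilation system often has many actuators and only a few quantities that must be regulated.
The shares of the actuation budget are chosen from a numerical model, so they inherit the errors of the mesh, the time quadrature, and the optimizer.
A designer needs to know how far the computed shares can be from optimal ones, also when actuators are redundant or some targets cannot be reached in the available time.

Controllability scores \citep{SatoTerasaki2024} and controllability allocation scores (CASs) \citep{Sato2025} define such shares by convex optimization of a Gramian.
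The volumetric score (V-CAS) and the average-energy score (AE-CAS) correspond to D- and A-optimal experimental designs \citep{Sato2026a}.
\citet{InoueSato2026} carried them over to infinite-dimensional systems.
Their Theorem~4.9 bounds the CAS error linearly in the Gramian errors for exact discrete minimizers, under target controllability and \emph{restricted injectivity}, that is, affine independence of the actuator Gramians.
Both hypotheses fail in ordinary situations.
With $r$ targets, restricted injectivity is impossible for more than $r(r+1)/2+1$ actuators, and the transport example of that paper is not target controllable at short horizons.
The authors also propose, as future work, an analysis that includes quadrature errors and optimization residuals.

Two other perturbation results for these scores are close to ours.
\citet{Sato2025} derives guarantees for objective values from relative Gramian errors, without assuming uniqueness.
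\citet{YamadaSato2026} prove local Lipschitz continuity and compute directional derivatives of the scores of stable networks with one input per node, a setting in which the Gramian map is injective.

Optimization theory offers general tools for nonunique minimizers.
Optimal design weights form a polytope \citep{HarmanFilovaRosa2023}, and the bound of \citet{Hoffman1952} gives quadratic growth away from it; see \citet{Compound2026} for a recent growth estimate in design.
Quadratic growth in turn yields a linear perturbation rate \citep[Section~4.4]{BonnansShapiro2000}.
In the controllable case, a linear rate with an unspecified constant is therefore within reach of known arguments, and our concern is the exact constant.
Exact stability moduli are known for linear and quadratic programs under perturbations of the linear cost and the right-hand side \citep{CanovasEtAl2014,CanovasFukushimaParra2025}.
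Here the perturbation acts on the matrices inside a nonquadratic objective, and it can change both their affine dependencies and the rank of their sum.

We prove three results, each for both criteria.
\begin{enumerate}
\item For a target-controllable system and errors below an explicit threshold, the distance from a computed allocation to the CAS set is at most
\[
\frac{\alpha+\eta}{c\sigma^2}+\frac{\beta}{\sigma}
\]
plus an explicit second-order term (Theorem~\ref{thm:main}).
Here $\alpha$ and $\beta$ are two components of the Gramian error, $\eta$ is the optimization residual, $c\in\{1,2\}$, and $\sigma$ is a constant of the system that is always positive.
For every such system, some consistent family of approximations attains this expression to first order (Theorem~\ref{thm:sharp}).
\item If the reachable target subspace is nonzero and proper, we describe exactly which allocations are limits of discrete CASs along consistent families (Theorem~\ref{thm:limits}).
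These limits need not be optimal on the reachable subspace.
\item For any system with a nonzero reachable target subspace, and given a small enough bound $\delta$ on the Gramian errors, we recover the whole CAS set on that subspace, and its element of least norm, with error $O(\delta)$ (Theorem~\ref{thm:recovery}).
\end{enumerate}

Section~\ref{sec:problem} sets up the problem and the constant $\sigma$, and Section~\ref{sec:method} gives the algorithm.
The theorems are stated in Section~\ref{sec:analysis} and illustrated in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} discusses their scope.
All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notation.}
For vectors, $\|\cdot\|$ is the Euclidean norm, $\dist_1$ is the $\ell^1$ distance to a set, $\Pi_E$ is the Euclidean projection onto $E$, and $\supp$ is the set of indices of nonzero entries.
The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, and $\mathbb S^k$ is the space of real symmetric matrices of order $k$.
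For any list of matrices $M_1,\ldots,M_m$ and $v\in\R^m$, we abbreviate $M(v):=\sum_iv_iM_i$.
The simplex is $\Delta_m:=\{p\in\R^m:p\geq0,\ \bm1^\top p=1\}$.

\section{Problem Formulation}
\label{sec:problem}

We recall the allocation problem, posing it on the reachable target subspace, and then introduce the constants that govern its stability.

\subsection{Controllability allocation problem}

Let $A$ generate a strongly continuous semigroup $S(t)$ on a real Hilbert space $\mathcal H$, let $b_1,\ldots,b_m\in\mathcal H$, and let $C:\mathcal H\to\R^r$ be bounded and linear.
As in \citet{InoueSato2026}, the continuum system with allocation $p\in\Delta_m$ is
\begin{equation}
\dot x=Ax+\sum_{i=1}^m\sqrt{p_i}\,b_iu_i,\qquad y=Cx.
\label{eq:system}
\end{equation}
For a fixed horizon $T>0$, its responses and Gramians are
\[
q_i(t):=CS(t)b_i,\qquad
G_i:=\int_0^Tq_i(t)q_i(t)^\top\dd t,\qquad
\Gamma:=\sum_{i=1}^mG_i.
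\]
The output changes reachable under $p$ form $\Ran G(p)$.
We call $\Ran\Gamma$ the \emph{reachable target subspace} and denote its dimension by $k$.
The system is target controllable exactly when $k=r$.
Throughout, we assume $k\geq1$.

Let the columns of $U\in\R^{r\times k}$ be an orthonormal basis of $\Ran\Gamma$, with $U=I$ if $k=r$.
Put $R_i:=U^\top G_iU$.
Then $G_i=UR_iU^\top$ and $\lambda_+:=\lambda_{\min}(\sum_iR_i)>0$.
Let $f$ be either of
\begin{equation}
f_{\rm V}(p):=-\log\det R(p),\qquad f_{\rm A}(p):=\tr\bigl(R(p)^{-1}\bigr).
\label{eq:objectives}
\end{equation}
A \emph{CAS} is a minimizer of $f$ over $\{p\in\Delta_m:R(p)\succ0\}$, and $\cP$ is the set of CASs.
For $k=r$ this is the definition of Inoue and Sato.
For $k<r$ their problem is infeasible, whereas \eqref{eq:objectives} measures volume and energy within $\Ran\Gamma$ and does not depend on the choice of $U$.

A CAS exists because $f$ tends to infinity as $R(p)$ becomes singular.
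Both criteria are strictly convex in the matrix, so all CASs share one Gramian $R_\star\succ0$ \citep[Lemma~2]{Sato2025}.
Thus $\cP$ is the polytope $\{p\in\Delta_m:R(p)=R_\star\}$.

\subsection{Active actuators and the separation constant}

Normalize the Gramians by $H_i:=R_\star^{-1/2}R_iR_\star^{-1/2}$, and define
\[
\begin{array}{lllll}
\text{V-CAS:}& c:=1,& \nu:=k,& \Omega:=I/k,& F(M):=-k^{-1}\log\det M,\\[2pt]
\text{AE-CAS:}& c:=2,& \nu:=\tr R_\star^{-1},& \Omega:=R_\star^{-1}/\nu,& F(M):=\tr(\Omega M^{-1}).
\end{array}
\]
In both cases $f(p)-\nu F(H(p))$ is constant, $\tr\Omega=1$, and $\cP=\{p\in\Delta_m:H(p)=I\}$.
On $\mathbb S^k$ we use the inner product $\ip XY:=\tr(\Omega XY)$.
With $\omega:=\lambda_{\min}(\Omega)\in(0,1]$, its norm satisfies
\begin{equation}
\ns I=1,\qquad
\sqrt\omega\,\|X\|_2\leq\sqrt\omega\,\|X\|_{\rm F}\leq\ns X\leq\|X\|_2.
\label{eq:norms}
\end{equation}

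The derivative of $F$ at $I$ in the direction $X$ is $F'(I)[X]=-\ip IX$.
The first-order condition at a CAS, which for the V-CAS is that of \citet{KieferWolfowitz1960}, therefore reads
\[
d_i:=\ip I{H_i}\leq1\qquad(i=1,\ldots,m).
\]
Define the active set, the corresponding face, and the gap by
\[
\cI:=\{i:d_i=1\},\qquad
\Delta_\cI:=\{p\in\Delta_m:\supp p\subset\cI\},\qquad
\gamma:=\min_{i\notin\cI}(1-d_i)\in(0,1],
\]
with $\gamma:=1$ if every index is active.
Since $\sum_ip_id_i=1$ on $\cP$, we have $\cP\subset\Delta_\cI$.
The \emph{separation constant} is
\begin{equation}
\sigma:=\inf_{p\in\Delta_\cI\setminus\cP}\frac{\ns{H(p)-I}}{\dist_1(p,\cP)}.
\label{eq:sigma}
\end{equation}
If $\Delta_\cI=\cP$, we set $\sigma=\infty$ and $1/\sigma=0$.
The number $1/\sigma$ is a Hoffman constant, and $\sigma$ is related to the facial distance of \citet{PenaRodriguez2019}.
Its positivity follows from \citet{Hoffman1952}; we also need attainment.

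\begin{lemma}[Separation constant]
\label{lem:sigma}
If $\Delta_\cI\neq\cP$, the infimum in \eqref{eq:sigma} is attained and positive.
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app:sigma}.

\section{Method}
\label{sec:method}

We first describe the computed data and a residual for inexact optimization.
We then give a procedure for systems that may be redundant or uncontrollable.

\subsection{Computed Gramians and optimization residual}

A \emph{consistent family} is a family of finite-dimensional systems, indexed by $h\to0$, whose responses $q_{i,h}(t)=C_he^{tA_h}b_{i,h}$ converge to $q_i$ in $L^2(0,T;\R^r)$.
This is Assumption~3.2 of \citet{InoueSato2026}.
By their Lemma~4.1, the Gramians $G_{i,h}$ of such a family satisfy
\begin{equation}
\|G_{i,h}-G_i\|_{\rm F}\leq\bigl(\|q_{i,h}\|_{L^2}+\|q_i\|_{L^2}\bigr)\|q_{i,h}-q_i\|_{L^2}.
\label{eq:response-error}
\end{equation}
Our upper bounds apply to arbitrary computed matrices $\wt G_i\succeq0$, such as quadratures of $G_{i,h}$ with positive weights.
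We write $\delta>0$ for any number with
\begin{equation}
\max_i\|\wt G_i-G_i\|_2\leq\delta.
\label{eq:delta}
\end{equation}
Adding the quadrature error to \eqref{eq:response-error} provides such a bound.

Given positive-semidefinite matrices $\wt R_1,\ldots,\wt R_m$, let $\wt f$ be the objective \eqref{eq:objectives} formed from them.
The \emph{direct} discrete problem uses $\wt R_i=\wt G_i$.
For $p\in\Delta_m$ with $\wt R(p)\succ0$, define
\begin{equation}
\res(p):=\frac12\Bigl(\max_{i\in\supp p}\partial_i\wt f(p)-\min_j\partial_j\wt f(p)\Bigr).
\label{eq:residual}
\end{equation}
This number is computable and vanishes exactly at the discrete CASs.
Two-sided tests of this kind are standard in optimal design \citep{AhipasaogluSunTodd2008}.

\begin{remark}[Projected-gradient iterates]
Let $p^+=\Pi_{\Delta_m}(p-t\nabla\wt f(p))$ satisfy $\wt R(p^+)\succ0$.
The vector $\nabla\wt f(p)+(p^+-p)/t$ takes its least value at every index of $\supp p^+$, so
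\[
\res(p^+)\leq\|\nabla\wt f(p^+)-\nabla\wt f(p)\|+\|p^+-p\|/t.
\]
The last term is the stopping quantity of the algorithm used by Inoue and Sato.
Its iterates converge and its step sizes stay bounded away from zero \citep[Theorems~1 and~2]{Sato2026b}.
It therefore meets any positive tolerance on $\res$ in finitely many steps.
\end{remark}

\subsection{Truncation and projection}

Algorithm~\ref{alg:main} first discards the output directions whose computed controllability could be due to error.
It then solves the remaining allocation problem.
Finally, it uses a penalty in the manner of \citet{Tikhonov1965} to select, among allocations with nearly the same Gramian, one close to a reference allocation.

\begin{algorithm}[htbp]
\caption{Truncated and projected CAS}
\label{alg:main}
\begin{algorithmic}[1]
\Require Matrices $\wt G_i\succeq0$, a bound $\delta$ as in \eqref{eq:delta}, a reference $w\in\Delta_m$
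\State Let $\wt U$ be an orthonormal basis of the span of the eigenvectors of $\wt\Gamma:=\sum_i\wt G_i$ with eigenvalues greater than $m\delta$. Set $\wt R_i:=\wt U^\top\wt G_i\wt U$.
\State Find $\wh p\in\Delta_m$ with $\wt R(\wh p)\succ0$ and $\res(\wh p)\leq\delta$.
\State \Return $\wh\Pi(w):=\operatorname*{arg\,min}_{p\in\Delta_m}\bigl\{\|p-w\|^2+\delta^{-1}\|\wt R(p-\wh p)\|_{\rm F}^2\bigr\}$.
\end{algorithmic}
\end{algorithm}

The algorithm does not use $k$, $\sigma$, or $\gamma$.
Only its last step, a strictly convex quadratic program, depends on $w$.

\section{Theoretical Analysis}
\label{sec:analysis}

Section~\ref{sec:bounds} treats the direct problem for target-controllable systems.
Section~\ref{sec:limits} shows how that problem can fail without controllability, and Section~\ref{sec:recovery} analyzes Algorithm~\ref{alg:main}.

\subsection{Error bounds without restricted injectivity}
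\label{sec:bounds}

Define the normalized errors
\[
E_i:=R_\star^{-1/2}U^\top(\wt G_i-G_i)UR_\star^{-1/2},\qquad
\varepsilon:=\max_i\ns{E_i},\qquad
\alpha_i:=\ip I{E_i}.
\]
The decomposition $E_i=\alpha_iI+(E_i-\alpha_iI)$ is orthogonal.
For a computed allocation $\wh p$, set
\begin{equation}
\alpha:=\frac12\max_{i,j\in\cI}(\alpha_i-\alpha_j),\qquad
\beta:=\max_{i\in\cI}\ns{E_i-\alpha_iI},\qquad
\eta:=\frac{\res(\wh p)}{\nu}.
\label{eq:errors}
\end{equation}
The \emph{gain error} $\alpha$ measures how unevenly the approximation strengthens the active actuators.
The \emph{shape error} $\beta$ measures the rest of their Gramian errors.
Both are at most $\varepsilon$.

\begin{theorem}[Error bounds for CASs]
\label{thm:main}
Let \eqref{eq:system} be target controllable, and consider the direct problem for matrices $\wt G_i\succeq0$.
Let $\wh p\in\Delta_m$ satisfy $\wt G(\wh p)\succ0$.
Take $\theta>0$ with $\varepsilon+\eta\leq\theta$, and put $\rho:=\theta(1+1/\sigma)$.
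\begin{enumerate}
\item If $\theta\leq\omega/900$, then $G(\wh p)\succ0$ and $\ns{H(\wh p)-I}\leq3\sqrt\theta$.
\item If $\theta\leq\omega\gamma^2/900$, then $\wh p\in\Delta_\cI$ and
\begin{equation}
\dist_1(\wh p,\cP)\leq\frac{\alpha+\eta}{c\sigma^2}+\frac\beta\sigma+\frac{49\rho^2}{\sigma\sqrt\omega}.
\label{eq:main}
\end{equation}
Under the same condition,
\begin{equation}
\dist_1(\wh p,\cP)\leq\frac{3\rho}\sigma,\qquad
f(\wh p)-\min f\leq23\nu\rho^2.
\label{eq:main-simple}
\end{equation}
In particular, $\wh p$ is an exact CAS if $\sigma=\infty$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\begin{remark}[Relation to the earlier bound]
For both criteria, $\lambda_{\min}(R_\star)\geq\lambda_+/(mk)$.
For the V-CAS this holds because $d_i\leq1$ gives $R_i\preceq kR_\star$.
For the AE-CAS it follows from $\tr R_\star^{-1}\leq f_{\rm A}(\bm1/m)\leq mk/\lambda_+$.
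Hence $\varepsilon\leq mk\delta/\lambda_+$.
Together with \eqref{eq:response-error}, the first inequality in \eqref{eq:main-simple} thus yields the linear rate of \citet[Theorem~4.9]{InoueSato2026} without restricted injectivity.
It also supplies a rate for their Theorem~4.5, which gives convergence when the CAS is merely unique.
For the V-CAS, $\omega=1/r$, and all the bounds are invariant under invertible linear changes of the outputs.
\end{remark}

The two powers of $\sigma$ in \eqref{eq:main} resemble the two powers of the condition number in least-squares perturbation theory \citep{Wedin1973}.
The next theorem shows that there is no system for which either coefficient can be lowered.

\begin{theorem}[Attainment of the leading term]
\label{thm:sharp}
Let \eqref{eq:system} be target controllable with $\sigma<\infty$, and let $\bar\alpha,\bar\beta,\bar\eta\geq0$ be not all zero.
There are a consistent family, with Gramians $\wt G_i=G_{i,h}$, and allocations $\wh p_h$ feasible for its direct problems, such that, as $h\to0$,
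\[
\varepsilon=O(h),\qquad\alpha=\bar\alpha h+O(h^2),\qquad\beta=\bar\beta h,\qquad\eta\leq\bar\eta h+O(h^2),
\]
and
\begin{equation}
\dist_1(\wh p_h,\cP)=\Bigl(\frac{\bar\alpha+\bar\eta}{c\sigma^2}+\frac{\bar\beta}\sigma\Bigr)h.
\label{eq:sharp}
\end{equation}
If $\bar\eta=0$, the family can be chosen so that $\wh p_h$ is an exact discrete CAS.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:sharp}.

\subsection{Limits under apparent target controllability}
\label{sec:limits}

A discretization can be target controllable when the continuum system is not \citep[Section~5.4]{InoueSato2026}.
The direct problem then still returns an allocation.
Call $p$ an \emph{attainable limit} if there are a consistent sequence of target-controllable finite-dimensional systems and exact CASs of their direct problems that converge to $p$.

\begin{theorem}[Attainable limits]
\label{thm:limits}
Suppose that $1\leq k<r$.
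\begin{enumerate}
\item For the V-CAS, the set of attainable limits is
\begin{equation}
\Bigl\{p\in\Delta_m:R(p)\succ0,\ \max_i\tr\bigl(R(p)^{-1}R_i\bigr)\leq r\Bigr\}.
\label{eq:limit-set}
\end{equation}
\item For the AE-CAS, the set of attainable limits is $\Delta_m$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:limits}.

Replacing $r$ by $k$ in \eqref{eq:limit-set} gives $\cP$, so \eqref{eq:limit-set} contains a relative neighborhood of $\cP$ in $\Delta_m$.
Volumetric limits do retain some efficiency.
By the arithmetic--geometric mean inequality, every $p$ in \eqref{eq:limit-set} satisfies
\[
\Bigl(\frac{\det R_\star}{\det R(p)}\Bigr)^{1/k}\leq\frac{\tr(R(p)^{-1}R_\star)}k\leq\frac rk.
\]
For the AE-CAS, consistency alone places no restriction on the limit.

\subsection{Recovery of the CAS set}
\label{sec:recovery}

Truncation removes these spurious limits.
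Projection addresses a second difficulty: even for a controllable system, direct CASs can oscillate between distant points of $\cP$, as Section~\ref{sec:ring} shows.

\begin{theorem}[Recovery at a linear rate]
\label{thm:recovery}
Suppose that $\Gamma\neq0$.
There are $K,\delta_0>0$, depending only on $G_1,\ldots,G_m$, such that the following statements hold for Algorithm~\ref{alg:main} whenever \eqref{eq:delta} holds with $\delta\leq\delta_0$.
\begin{enumerate}
\item The matrix $\wt U$ has $k$ columns, and every $\wh p$ allowed in step~2 satisfies
\[
\dist_1(\wh p,\cP)\leq\frac{\alpha+\eta}{c\sigma^2}+\frac\beta\sigma+K\delta^2,
\]
where $\eta$ is the normalized residual of the truncated problem.
If $\sigma=\infty$, then $\wh p\in\cP$.
\item For every $w\in\Delta_m$,
\[
\|\wh\Pi(w)-\Pi_\cP(w)\|\leq K\delta.
\]
In particular, $\wh\Pi(\bm1/m)$ is within $K\delta$ of the CAS of least Euclidean norm, and the Hausdorff distance between $\wh\Pi(\Delta_m)$ and $\cP$ is at most $K\delta$.
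\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:recovery}.

\section{Examples}
\label{sec:examples}

The following examples concern redundancy, weak separation, and loss of controllability.
All values are obtained analytically.

\subsection{Redundant heaters on a ring}
\label{sec:ring}

Consider the heat equation on $\R/2\pi\mathbb Z$ with outputs $\int x\cos\xi\dd\xi$ and $\int x\sin\xi\dd\xi$.
Place four translates of an even profile $b$ with $\int b\cos\xi\dd\xi\neq0$ at the angles $\varphi_i=(i-1)\pi/4$.
Then $G_i=g\,n_in_i^\top$ with $n_i=(\cos\varphi_i,\sin\varphi_i)^\top$ and a common $g>0$.
Since $G_1+G_3=G_2+G_4=gI$, restricted injectivity fails.
Every $G(p)$ has trace $g$, so $R_\star=gI/2$ for both criteria, and
\[
H(p)-I=\begin{pmatrix}p_1-p_3&p_2-p_4\\p_2-p_4&p_3-p_1\end{pmatrix},\qquad
\dist_1(p,\cP)=|p_1-p_3|+|p_2-p_4|.
\]
Thus $\cP$ is a segment, $\omega=1/2$, $\gamma=1$, and $\sigma=1/\sqrt2$.
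Theorem~\ref{thm:main} applies for $\theta\leq1/1800$, with leading term $2(\alpha+\eta)/c+\sqrt2\,\beta$.

If $G_2$ and $G_4$ are multiplied by $1-h$, these actuators become inactive and the only CAS is $(\frac12,0,\frac12,0)$.
Scaling $G_1$ and $G_3$ instead gives $(0,\frac12,0,\frac12)$.
Along a family that alternates between the two perturbations, the direct CASs do not converge.
With $\delta=gh$, the allocation $\wh\Pi(\bm1/4)$ converges to $\bm1/4$ at the rate $O(h)$.

\subsection{Two similar actuators}

Let $G_1=\diag(1+s,1-s)$ and $G_2=\diag(1-s,1+s)$ with $0<s\leq1/2$.
Then $\cP=\{(\frac12,\frac12)\}$, $R_\star=I$, and $\sigma=s$.
Take $\wt G_1=G_1+\alpha I$ and $\wt G_2=G_2-\alpha I$ with $0<\alpha<s$, so that $\varepsilon=\alpha$ and $\beta=0$.
With $t=p_1-p_2$, we have $\det\wt G(p)=(1+\alpha t)^2-s^2t^2$.
The $\ell^1$ error of the discrete V-CAS is therefore
\[
\min\Bigl\{1,\frac\alpha{s^2-\alpha^2}\Bigr\},
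\]
in agreement with the leading term $\alpha/\sigma^2$.
For $\alpha=s^2$ the discrete V-CAS is $\wh p=(1,0)$, and $\ns{H(\wh p)-I}=\sqrt\varepsilon$.
Letting $s\to0$ shows that the exponent $1/2$ in Theorem~\ref{thm:main}(1) cannot be raised with a constant independent of $\sigma$.

\subsection{The room model at a short horizon}

In the transport model of \citet[Section~5.4]{InoueSato2026} at $T=5$, there are three targets, and only the $(3,3)$ entries $g_i$ of the Gramians can be nonzero.
Provided that $g_{\max}:=\max_ig_i>0$, we have $k=1$, $\cI=\{i:g_i=g_{\max}\}$, and $\cP=\Delta_\cI$, so $\sigma=\infty$.
By Theorem~\ref{thm:recovery}, step~2 of Algorithm~\ref{alg:main} gives an exact CAS once $\delta$ is small.
By Theorem~\ref{thm:limits}, the attainable limits of direct V-CASs are all allocations with $\sum_ip_ig_i\geq g_{\max}/3$.
This last statement concerns consistent families in general and does not identify the limit of the upwind scheme.

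\section{Conclusion}
\label{sec:conclusion}

For target-controllable systems, the single constant $\sigma$ determines the worst-case first-order $\ell^1$ error of a computed CAS in terms of the gain error, the shape error, and the optimization residual.
Neither injectivity nor uniqueness is needed.
Without target controllability, direct discretization can converge to allocations that are not optimal on the reachable subspace.
Truncation and projection restore a linear rate whenever that subspace is nonzero and a bound on the Gramian errors is available.

The worst case is taken over all consistent families, so a particular scheme may do better.
The constants in Theorem~\ref{thm:recovery} are not explicit, and we have not determined the best constant for the projection step.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sigma}}
\label{app:sigma}

\begin{proof}
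By the minimax theorem,
\begin{equation}
\dist_1(p,\cP)=\max\bigl\{a^\top p-a_0:\|a\|_\infty\leq1,\ a^\top p'\leq a_0\leq1\text{ for all }p'\in\cP\bigr\}.
\label{eq:dual}
\end{equation}
The admissible pairs $(a,a_0)$ form a polytope, so the distance is a maximum of finitely many affine functions.
Hence $\Delta_\cI$ is a finite union of polytopes $Q$ on each of which the distance is affine.

Let $Q'$ be the convex hull of the vertices of $Q$ that are not in $\cP$.
Every $p\in Q\setminus\cP$ can be written as $tp'+(1-t)\bar p$ with $p'\in Q'$, $t\in(0,1]$, and, if $t<1$, $\bar p\in Q\cap\cP$.
The numerator and denominator of \eqref{eq:sigma} at $p$ are $t$ times their values at $p'$.
The infimum may therefore be taken over the finite union of the compact sets $Q'$.
On each $Q'$ the distance is affine and positive at the vertices, hence positive.
There the quotient is continuous, and it is positive because $H(p')\neq I$ for $p'\notin\cP$.
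\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We begin with an expansion that covers both criteria.

\begin{lemma}
\label{lem:taylor}
Let $Z\in\mathbb S^k$ and $z:=\ns Z/\sqrt\omega\leq1/4$.
Then $I+Z\succ0$, and for all $X\in\mathbb S^k$,
\begin{equation}
\bigl|F'(I+Z)[X]+\ip IX-c\ip ZX\bigr|\leq5z\ns Z\ns X.
\label{eq:taylor}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:norms}, $\|Z\|_2\leq z$.
Put $N:=Z(I+Z)^{-1}$, so that $(I+Z)^{-1}=I-N$ and $Z-N=ZN$.
Diagonalizing $Z$ gives $N^2\preceq\frac{16}9Z^2$ and $(Z-N)^2\preceq\frac{16}9z^2Z^2$.
Thus $\ns N\leq\frac43\ns Z$ and $\ns{Z-N}\leq\frac43z\ns Z$.

For the V-CAS, $F'(I+Z)[X]=-\ip IX+\ip NX$, and the claim follows.
For the AE-CAS,
\[
F'(I+Z)[X]=-\tr\bigl(\Omega(I-N)X(I-N)\bigr)=-\ip IX+2\ip NX-\tr(XN\Omega N).
\]
Since $N\Omega N\succeq0$, the last term has modulus at most $\|X\|_2\ns N^2\leq\frac{16}9z\ns Z\ns X$.
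The resulting constant is $\frac83+\frac{16}9<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The argument uses only that $R_i$ and $\wt R_i$ are positive semidefinite of the same order, that $\sum_iR_i\succ0$, and that
\[
\wt H_i:=R_\star^{-1/2}\wt R_iR_\star^{-1/2}=H_i+E_i.
\]
Let $\bar p\in\cP$ be an $\ell^1$-nearest point to $\wh p$, and put
\[
v:=\wh p-\bar p,\qquad D:=\|v\|_1\leq2,\qquad Y:=H(v)=H(\wh p)-I,
\]
\[
X:=\wt H(v)=Y+E(v),\qquad Z:=\wt H(\wh p)-I=Y+E(\wh p).
\]
Then $\ns{E(v)}\leq\varepsilon D$, $\ns{E(\wh p)}\leq\varepsilon$, and $\ip IY=\sum_i\wh p_id_i-1\leq0$.

Let $\wt d_i:=-F'(I+Z)[\wt H_i]=-\partial_i\wt f(\wh p)/\nu$.
By \eqref{eq:residual},
\begin{equation}
\wt d_j-\wt d_i\leq2\eta\qquad\text{for all }j\text{ and all }i\in\supp\wh p.
\label{eq:two-sided}
\end{equation}
The positive and negative parts of $v$ each have mass $D/2$, and the positive part is supported in $\supp\wh p$.
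Therefore
\begin{equation}
F'(I+Z)[X]=-\sum_iv_i\wt d_i\leq\eta D.
\label{eq:stationary}
\end{equation}

\emph{Step 1: localization.}
Assume $\theta\leq\omega/900$, and put $\zeta:=2\sqrt\theta$.
Then $\zeta\leq\sqrt\omega/15$ and $\varepsilon\leq\zeta/60$.
We claim that $\ns Z\leq\zeta$.

Let $Z_t:=E(\bar p)+tX$, so that $\ns{Z_0}\leq\varepsilon$ and $Z_1=Z$.
Both $I+Z_0$ and $I+Z_1$ are positive definite, so $t\mapsto F(I+Z_t)$ is smooth and convex on $[0,1]$.
By \eqref{eq:stationary}, its derivative is at most $2\eta$ on that interval.
If the claim fails, choose $t\in(0,1)$ with $\ns{Z_t}=\zeta$.
Lemma~\ref{lem:taylor}, applied in the direction $tX=Z_t-Z_0$, gives
\begin{align*}
2\eta\geq F'(I+Z_t)[tX]
&\geq-t\ip IX+c\ip{Z_t}{Z_t-Z_0}-\tfrac13\zeta\ns{Z_t-Z_0}\\
&\geq-2\varepsilon+\zeta(\zeta-\varepsilon)-\tfrac13\zeta(\zeta+\varepsilon)
\geq-2\varepsilon+\tfrac{29}{45}\zeta^2.
\end{align*}
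This implies $2\theta\geq\frac{116}{45}\theta$, which is false.
The claim follows, and so $\ns Y\leq\zeta+\varepsilon\leq3\sqrt\theta\leq\sqrt\omega/10$.
By \eqref{eq:norms}, $I+Y\succ0$.
This proves part~1.

\emph{Step 2: support.}
Now assume $\theta\leq\omega\gamma^2/900$.
By Step~1, $z:=\ns Z/\sqrt\omega\leq\gamma/15$.
From $\omega\|H_i\|_2\leq d_i\leq1$ and $H_i^2\preceq\|H_i\|_2H_i$ we obtain $\ns{H_i}\leq\omega^{-1/2}$.
Lemma~\ref{lem:taylor} then yields
\[
|\wt d_i-d_i|\leq\varepsilon+(c+5z)\ns Z\bigl(\omega^{-1/2}+\varepsilon\bigr)
\leq\frac\gamma{900}+\frac73\cdot\frac\gamma{15}\cdot\frac{901}{900}<\frac\gamma6.
\]
For $i\in\supp\wh p$, inequality \eqref{eq:two-sided} with any $j\in\cI$ gives $1-d_i<2\eta+\gamma/3<\gamma$.
Hence $i\in\cI$, and $\wh p\in\Delta_\cI$.

\emph{Step 3: the linear estimate.}
If $D=0$, the remaining assertions are trivial.
Otherwise Step~2 shows that $\sigma<\infty$ and $0<\sigma D\leq\ns Y$.
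The vector $v$ is supported in $\cI$ and has sum zero.
Consequently $\ip IY=0$, and
\[
|\ip I{E(v)}|=\Bigl|\sum_iv_i\alpha_i\Bigr|\leq\alpha D,\qquad
|\ip{E(\wh p)}Y|=\Bigl|\sum_i\wh p_i\ip{E_i-\alpha_iI}Y\Bigr|\leq\beta\ns Y.
\]
The second estimate gives $\ip ZX\geq\ns Y^2-\beta\ns Y-\varepsilon D\ns Z$.
We insert these bounds and $\ns X\leq\ns Y+\varepsilon D$ into \eqref{eq:taylor} and \eqref{eq:stationary}:
\[
c\ns Y^2\leq(\alpha+\eta)D+c\beta\ns Y+(c+5z)\varepsilon D\ns Z+5z\ns Z\ns Y.
\]
Divide by $c\ns Y$, and use $D\leq\ns Y/\sigma$, $c\geq1$, and $5z\leq1/3$.
The result is
\begin{equation}
\ns Y\leq\frac{\alpha+\eta}{c\sigma}+\beta+\frac{4\varepsilon}{3\sigma}\ns Z+5z\ns Z.
\label{eq:key}
\end{equation}
The first two terms sum to at most $\rho$, and $\ns Z\leq1/15$.
Thus $\ns Y\leq\rho+\varepsilon/\sigma+\ns Z/3$.
Since $\ns Z\leq\ns Y+\varepsilon$ and $\varepsilon+\varepsilon/\sigma\leq\rho$, we get first $\ns Z\leq3\rho$ and then $\ns Y\leq3\rho$.
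The last two terms of \eqref{eq:key} now sum to at most $4\rho^2+45\rho^2/\sqrt\omega\leq49\rho^2/\sqrt\omega$.
With $D\leq\ns Y/\sigma$, this proves \eqref{eq:main} and the first bound in \eqref{eq:main-simple}.

Finally, convexity and Lemma~\ref{lem:taylor}, with $\ip IY=0$ and $\ns Y\leq\sqrt\omega/10$, give
\[
F(I+Y)-F(I)\leq F'(I+Y)[Y]\leq\bigl(c+\tfrac12\bigr)\ns Y^2\leq23\rho^2.
\]
Multiplying by $\nu$ gives the second bound in \eqref{eq:main-simple}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

The following lemma reduces the construction of consistent families to that of matrices.
It holds for any rank of $\Gamma$.

\begin{lemma}
\label{lem:realization}
If $G_{i,h}\succeq0$ and $G_{i,h}\to G_i$ for every $i$, then, for small $h$, these matrices are the Gramians of a consistent family.
\end{lemma}

\begin{proof}
The components of $q_i$ in an orthonormal eigenbasis of $G_i$ are orthogonal in $L^2(0,T)$.
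Normalize the nonzero ones and complete them to an orthonormal $r$-tuple.
This gives $q_i=G_i^{1/2}\phi_i$ with $\int_0^T\phi_i\phi_i^\top\dd t=I$.
Choose vector polynomials $\psi_{i,h}\to\phi_i$ in $L^2$, and set
\[
q_{i,h}:=G_{i,h}^{1/2}\Bigl(\int_0^T\psi_{i,h}\psi_{i,h}^\top\dd t\Bigr)^{-1/2}\psi_{i,h}.
\]
For small $h$ this polynomial is well defined and has Gramian $G_{i,h}$.
Continuity of the matrix square root gives $q_{i,h}\to q_i$ in $L^2$.
Take as state space the $\R^r$-valued polynomials of degree at most $\max_i\deg\psi_{i,h}$.
Let $A_h$ be differentiation, $C_h$ evaluation at zero, and $b_{i,h}:=q_{i,h}$.
By Taylor's formula, $C_he^{tA_h}b_{i,h}=q_{i,h}(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: an extremal direction.}
Let $p^\circ$ attain \eqref{eq:sigma}, and let $\bar p\in\cP$ be an $\ell^1$-nearest point to it.
Put
\[
D:=\|p^\circ-\bar p\|_1,\qquad v:=(p^\circ-\bar p)/D,\qquad W:=H(v)/\sigma.
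\]
Then $\ns W=1$ and $\ip IW=0$.
Let $(a,a_0)$ attain \eqref{eq:dual} at $p^\circ$.
Since
\[
D=a^\top p^\circ-a_0\leq a^\top(p^\circ-\bar p)\leq D,
\]
we have $a^\top\bar p=a_0$ and $a^\top v=1=\|v\|_1$.
The vector $v$ has entries of both signs, so $a$ takes both values $\pm1$ on $\cI$.
For $p^t:=\bar p+tv$ with $0<t\leq D$, formula \eqref{eq:dual} gives $\dist_1(p^t,\cP)=t$.

By \eqref{eq:sigma} and \eqref{eq:dual}, the function
\[
p\longmapsto\ns{H(p)-I}-\sigma(a^\top p-a_0)
\]
is nonnegative on $\Delta_\cI$, and it vanishes at $p^t$.
It is differentiable there, with partial derivatives $g_i:=\ip W{H_i}-\sigma a_i$.
The first-order condition for a minimum on $\Delta_\cI$ gives
\begin{equation}
g_i\leq g_j\qquad\text{for all }i\in\supp p^t,\ j\in\cI.
\label{eq:certificate}
\end{equation}

\emph{Step 2: the perturbation.}
Let $t$ be the right-hand side of \eqref{eq:sharp}, with $h$ so small that $t\leq D$, and put $\wh p_h:=p^t$.
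Then \eqref{eq:sharp} holds.
With $\kappa:=1+\bar\alpha+\bar\beta\|W\|_2$, define
\[
E_i:=h(\kappa+\bar\alpha a_i)I-h\bar\beta W\succeq hI,\qquad\wt H_i:=H_i+E_i.
\]
For these data, $\alpha=\bar\alpha h$, $\beta=\bar\beta h$, and $\varepsilon=O(h)$.
Moreover,
\[
Z:=\wt H(\wh p_h)-I=h\,\frac{\bar\alpha+\bar\eta}{c\sigma}\,W+\xi I,\qquad
\xi:=h(\kappa+\bar\alpha\,a^\top\wh p_h)=O(h).
\]
Lemma~\ref{lem:taylor} and $\ip W{H_i}=g_i+\sigma a_i$ show that $\wt d_i:=-F'(I+Z)[\wt H_i]$ satisfies
\[
\wt d_i=(1-c\xi)d_i+h\kappa-h\bar\eta a_i-h\,\frac{\bar\alpha+\bar\eta}\sigma\,g_i+O(h^2).
\]
Let $i\in\supp\wh p_h$.
For $j\in\cI$, inequality \eqref{eq:certificate} gives $\wt d_j-\wt d_i\leq2\bar\eta h+O(h^2)$.
For $j\notin\cI$, we have $\wt d_j-\wt d_i\leq-\gamma+O(h)<0$.
Hence $\eta\leq\bar\eta h+O(h^2)$.

\emph{Step 3: removal of the residual when $\bar\eta=0$.}
Put $\lambda:=\sum_i(\wh p_h)_i\wt d_i$ and $\mu:=-F'(I+Z)[I]=1+O(h)$.
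Define
\[
s_i:=\begin{cases}(\lambda-\wt d_i)/\mu,&i\in\supp\wh p_h,\\ \min\{0,(\lambda-\wt d_i)/\mu\},&\text{otherwise}.\end{cases}
\]
By Step~2, $s_i=O(h^2)$, and by construction $\sum_i(\wh p_h)_is_i=0$.
Replace $E_i$ by $E_i+s_iI$.
This leaves $Z$ unchanged and replaces $\wt d_i$ by $\wt d_i+\mu s_i$.
The new values equal $\lambda$ on $\supp\wh p_h$ and are at most $\lambda$ elsewhere, so $\wh p_h$ is an exact discrete CAS.
The replacement leaves $\beta$ unchanged, alters $\alpha$ and $\varepsilon$ by $O(h^2)$, and keeps $E_i\succ0$ for small $h$.

In either case, Lemma~\ref{lem:realization} applied to $G_{i,h}:=G_i+R_\star^{1/2}E_iR_\star^{1/2}$ provides the family.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

\begin{proof}
Write $P_\perp:=I-UU^\top$.
Suppose that direct V-CASs $p^h$ of a consistent sequence converge to $p$.
By \eqref{eq:response-error}, the Gramians $\wt G_i=G_{i,h}$ converge to $G_i$.
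Optimality gives $\tr(\wt G(p^h)^{-1}\wt G_i)\leq r$ for all $i$.
For $M\succ0$, the matrix $M^{1/2}U(U^\top MU)^{-1}U^\top M^{1/2}$ is an orthogonal projection, so $U(U^\top MU)^{-1}U^\top\preceq M^{-1}$.
With $N_i:=U^\top\wt G_iU$, it follows that
\begin{equation}
\tr\bigl(N(p^h)^{-1}N_i\bigr)\leq r.
\label{eq:compressed}
\end{equation}
In particular $N_i\preceq rN(p^h)$.
Summing over $i$ and passing to the limit gives $mrR(p)\succeq\sum_iR_i\succ0$.
We may therefore pass to the limit in \eqref{eq:compressed}, and $p$ belongs to \eqref{eq:limit-set}.

Conversely, let $p$ belong to \eqref{eq:limit-set}.
Put $s_i:=r-\tr(R(p)^{-1}R_i)\geq0$, so that $\sum_ip_is_i=r-k$.
Set $\wt G_i:=G_i+hs_iP_\perp$.
Then $\wt G(p)=UR(p)U^\top+h(r-k)P_\perp\succ0$, and
\[
\tr\bigl(\wt G(p)^{-1}\wt G_i\bigr)=\tr\bigl(R(p)^{-1}R_i\bigr)+s_i=r\qquad\text{for all }i.
\]
Thus $p$ is a direct V-CAS for every $h>0$.
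Lemma~\ref{lem:realization} completes part~1.

For part~2, first let all entries of $p$ be positive, so that $R(p)\succ0$.
Put
\[
s_i:=1+\frac h{r-k}\Bigl(\tr R(p)^{-1}-\tr\bigl(R(p)^{-2}R_i\bigr)\Bigr),\qquad
\wt G_i:=G_i+hs_iP_\perp.
\]
For small $h$ all $s_i$ are positive, and $\sum_ip_is_i=1$.
Hence $\wt G(p)=UR(p)U^\top+hP_\perp\succ0$, and
\[
\tr\bigl(\wt G(p)^{-2}\wt G_i\bigr)=\tr\bigl(R(p)^{-2}R_i\bigr)+\frac{(r-k)s_i}h=\tr R(p)^{-1}+\frac{r-k}h.
\]
This value does not depend on $i$, so $p$ is a direct AE-CAS.
Given any point of $\Delta_m$, choose positive allocations $p^{(n)}$ converging to it.
Apply the construction to $p^{(n)}$ with $h$ so small that $\max_i\|\wt G_i-G_i\|_2\leq1/n$, and use Lemma~\ref{lem:realization}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}
\label{app:recovery}

We use a known consequence of polyhedrality \citep{Robinson1981}, whose short proof we include.

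\begin{lemma}
\label{lem:projection}
For $w\in\R^m$ and $M\in R(\Delta_m)$, let $\pi(w,M)$ be the Euclidean projection of $w$ onto $\{p\in\Delta_m:R(p)=M\}$.
There is $L<\infty$ such that
\[
\|\pi(w,M)-\pi(w',M')\|\leq L\bigl(\|w-w'\|+\|M-M'\|_{\rm F}\bigr).
\]
\end{lemma}

\begin{proof}
Let $V\subset\R^m$ be the span of $\bm1$ and the vectors $(\tr(R_iN))_{i=1}^m$, $N\in\mathbb S^k$, and let $e_j$ be the coordinate vectors.
For $J\subset\{1,\ldots,m\}$, consider the triples $(w,M,p)$ with
\[
p\in\Delta_m,\qquad R(p)=M,\qquad p_j=0\ (j\in J),\qquad w-p\in V-\operatorname{cone}\{e_j:j\in J\}.
\]
They form a convex polyhedron.
By the optimality conditions for a projection, the union of these polyhedra is the graph of $\pi$.
A function with a convex graph is affine on its domain.
Thus finitely many closed polyhedra cover the convex domain of $\pi$, and $\pi$ is affine on each.
Any segment in the domain splits into finitely many subsegments, each contained in one of these polyhedra.
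The largest Lipschitz constant of the affine pieces therefore serves as $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
All implied constants depend only on $G_1,\ldots,G_m$, and we assume $m\delta<\lambda_+/2$.

\emph{Part 1.}
Since $\|\wt\Gamma-\Gamma\|_2\leq m\delta$, Weyl's inequality shows that $k$ eigenvalues of $\wt\Gamma$ exceed $\lambda_+/2$ and that the others are at most $m\delta$.
Hence $\wt U$ has $k$ columns, and $\wt\Gamma\wt U=\wt U\Lambda$ with $\Lambda\succeq(\lambda_+/2)I$.
With $P_\perp=I-UU^\top$, we have, as in \citet{DavisKahan1970},
\[
P_\perp\wt U=P_\perp(\wt\Gamma-\Gamma)\wt U\Lambda^{-1}=O(\delta).
\]
Steps~2 and~3 of the algorithm are unchanged if $\wt U$ is multiplied on the right by an orthogonal matrix.
By polar decomposition, we may thus assume that $\Sigma:=U^\top\wt U$ is symmetric and positive semidefinite.
Then $\Sigma^2=I-\wt U^\top P_\perp\wt U$, so $\Sigma=I+O(\delta^2)$ and $\wt U=U\Sigma+P_\perp\wt U=U+O(\delta)$.
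Using $G_i=UR_iU^\top$, we obtain
\begin{equation}
\wt R_i=\Sigma R_i\Sigma+\wt U^\top(\wt G_i-G_i)\wt U=R_i+U^\top(\wt G_i-G_i)U+O(\delta^2).
\label{eq:truncation}
\end{equation}
The normalized errors of the list $(\wt R_i)$ relative to $(R_i)$ are therefore $E_i+O(\delta^2)$.
Their gain and shape errors are $\alpha+O(\delta^2)$ and $\beta+O(\delta^2)$, and $\eta\leq\delta/\nu$.
As noted at the start of its proof, Theorem~\ref{thm:main} applies to these two lists.
Taking $\theta$ to be a suitable fixed multiple of $\delta$ proves part~1 for small $\delta$.

\emph{Part 2.}
Put $p:=\wh\Pi(w)$, $p^\dagger:=\Pi_\cP(w)=\pi(w,R_\star)$, and $N:=\wt R(p-\wh p)/\delta$.
Part~1 gives $R(\wh p)=R_\star+O(\delta)$, and \eqref{eq:truncation} gives $\wt R_i=R_i+O(\delta)$.
Hence
\begin{equation}
\wt R(p^\dagger-\wh p)=O(\delta),\qquad R(p)-R_\star=\delta N+O(\delta).
\label{eq:fibers}
\end{equation}
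Since $p=\pi(p,R(p))$ and $\pi(p,R_\star)\in\cP$, Lemma~\ref{lem:projection} gives
\[
\|p^\dagger-w\|\leq\|\pi(p,R_\star)-w\|\leq\|p-w\|+L\|R(p)-R_\star\|_{\rm F}.
\]
The simplex has diameter at most $\sqrt2$.
Comparing the objective of step~3 at $p$ and at $p^\dagger$, we conclude that
\[
\delta\|N\|_{\rm F}^2\leq\|p^\dagger-w\|^2-\|p-w\|^2+O(\delta)\leq2\sqrt2\,L\delta\|N\|_{\rm F}+O(\delta).
\]
Thus $N=O(1)$ uniformly in $w$, and \eqref{eq:fibers} gives $R(p)-R_\star=O(\delta)$.

The optimality condition in step~3 is
\[
(p-w)^\top(p'-p)+\tr\bigl(N\wt R(p'-p)\bigr)\geq0\qquad(p'\in\Delta_m).
\]
Define $w'\in\R^m$ by $w_i':=w_i-\tr(N(\wt R_i-R_i))$, so that $w'=w+O(\delta)$.
For $p'\in\Delta_m$ with $R(p')=R(p)$, the condition becomes $(p-w')^\top(p'-p)\geq0$.
This says that $p=\pi(w',R(p))$.
Lemma~\ref{lem:projection} now yields
\[
\|p-p^\dagger\|\leq L\bigl(\|w'-w\|+\|R(p)-R_\star\|_{\rm F}\bigr)=O(\delta).
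\]
The last assertions follow from $\Pi_\cP(\Delta_m)=\cP$ and from the identity $\|p-\bm1/m\|^2=\|p\|^2-1/m$ on $\Delta_m$.
\end{proof}

\end{document}
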